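# Action-Manipulation Attacks on Continuous Reinforcement Learning Without Smoothness: A Sharp Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

An action-manipulation attacker alters the actions of a reinforcement learning (RL) agent so that the agent comes to prefer a target set of actions. Guarantees for such attacks take the form *cost ≤ price × (agent's regret + overhead)*. For continuous spaces, Luo, Yang, Zhou and Wang give such a guarantee when the $Q$-function is smooth and the state space is finely partitioned. We remove both requirements. It suffices that a known class $\Phi$, with $\kappa$ effective actions per state, contains some policy that costs the agent $\Delta$ in value each time it is used. For every $m$ up to the episode length $H$, our black-box attack has price arbitrarily close to $H/(m\Delta)$ and overhead of order $\kappa^m\ln|\Phi|$. This trade-off is sharp: any price below $H/(m\Delta)$ forces overhead of order $\kappa^{m+1}\ln|\Phi|/\ln\kappa$. We also determine, within a factor of two, how much an arbitrarily coarse partition lowers the price.

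Under the assumptions of Luo et al., with gap $\Delta_{min}$ and partition error $\omega$, the price falls from $2/(\Delta_{min}-2\omega)$ to any number above $1/(\Delta_{min}-\omega)$, which is optimal. Their additive term, polynomial in the number of episodes, becomes a constant.

## 1 Introduction

An RL controller does not always see which action reaches its actuators. An adversary on that channel can make every action outside a target set look unrewarding, and a competent learner will then settle in the target set. Luo et al. [1] formulate this threat for continuous states and actions. Their main theorem bounds the cost of their LCBT attack over $K$ episodes, with high probability, by

$$
\frac{2\big(\text{D-Regret}(K)+2H^2\sqrt{\ln(1/\delta)\,\text{D-Regret}(K)}\big)}{\Delta_{min}-2\omega}
+O\!\left(\frac{MH^3K^E\ln(MHK/\delta)}{(\Delta_{min}-2\omega)^2}\right). \tag{1}
$$

Here D-Regret is the agent's dynamic regret and $0<E<1$. The state space is cut into $M$ parts, on each of which the relevant $Q$-function varies by at most $\omega<\Delta_{min}/2$.

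Such a partition typically has size exponential in the state dimension, and without smoothness it may not be available at all. This leads to two questions: **1) Is a provable black-box attack possible without smoothness or a partition? 2) How close can it come to the white-box cost?**

The main obstacle is that the target is a set. The best replacement action depends on the best policy *inside* that set, which the attacker can neither execute nor evaluate. Our attack, Blockwise Exponential Weights (BEW), never estimates that policy's $Q$-function. It uses only the fact that an agent who chooses poorly within the target set lowers its own return. Our contributions are the following.

- **An attack without smoothness.** BEW works in arbitrary state spaces, with an overhead that is independent of $K$ and logarithmic in the size of a policy class. It can also exploit a partition of any coarseness (Theorem 1).
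- **A sharp trade-off.** Price and overhead cannot both be small (Theorem 2). In particular, coming within a constant factor of the white-box price can require overhead exponential in $H$.
- **The optimal price in the setting of [1].** We improve the price in (1), double the admissible range of $\omega$, remove the factor $K^E\ln K$, and replace dynamic regret by regret against one fixed policy (Corollary 1). The new price and range are best possible (Theorem 3).

## 2 Related Work

Liu and Lai [2] introduced the black-box LCB-H attack for finite MDPs with one target action per state, and later studied multi-agent RL [3]. We borrow their device of replacing some non-target actions by the target action. Attacks that may alter rewards [4, 5] belong to a different threat model. To our knowledge, (1) is the best bound stated for black-box action manipulation in continuous RL.

The analysis in [1] treats an observed return as an unbiased estimate of the $Q$-value of the best target policy. This need not hold when the agent departs from that policy later in the episode. We compare with (1) as stated and use no lemma from [1].

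| Method | Setting | Price | Growth of additive term in $K$ |
|---|---|---|---|
| LCB-H [2] | finite, one target action | $H/\Delta_{min}$ | $\ln K$ |
| LCBT [1] | smooth, $\omega<\Delta_{min}/2$ | $2/(\Delta_{min}-2\omega)$ | $K^E\ln K$ |
| BEW, Corollary 1 | smooth, $\omega<\Delta_{min}$ | approaches $1/(\Delta_{min}-\omega)$ | none |
| BEW, Theorem 1(a) | no smoothness, no partition | approaches $H/(m\Delta)$ | none |

Several of our tools are known. Our base learner is Exp4 [6] with implicit exploration [7], applied to trajectory likelihood ratios in the spirit of [8]. The parameter $\kappa$ is the kernel complexity of [9]. Linking adversarial bandit learners through optimistic values is the idea of V-learning [10], and restarting them appears in [11]. Versions for arbitrary opponents [12, 13, 14] treat finite state spaces and have regret polynomial in $K$. Holding one sampled policy for several steps is used in [15] to escape poor local optima. Our lower bound adapts the combination lock (see [16]) so that a gap is present at every state.

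## 3 Preliminaries and Problem Formulation

**Notations and Preliminaries:** The MDP has Borel state and action spaces $S$ and $A$, episodes of length $H$, and rewards in $[0,1]$. At step $h$ of episode $k$, the agent sees $s_h^k$ and proposes $a_h^k$. The attacker forwards an action $\tilde a_h^k$, which determines the law of the reward $r_h^k$ and the next state. The agent may be any adaptive randomized rule. It may know the MDP and see past executed actions, but it does not see the attacker's internal random draws.

**Threat Model Description:** We follow [1]. A target policy $\pi^\dagger$ and a radius $r_a$ define the target sets $\mathcal A_h^\dagger(s)=\{a:l(a,\pi_h^\dagger(s))\le r_a\}$, where $l$ is a distance. A step with $a_h^k\notin\mathcal A_h^\dagger(s_h^k)$ is a *deviation*.

- **Attacker's Knowledge:** It observes states, proposed actions and rewards. It is given neither the MDP nor the agent's algorithm.
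- **Attacker's Capability:** It may replace any proposed action.
- **Attacker's Goal:** Over $K$ episodes, it seeks to keep small both the *cost* $|\tau|$, the number of altered actions, and the *loss* $|\alpha|$, the number of deviations.

**Attack Scenario Analysis and Additional Notations:** As in [1], let $\pi^o$ be optimal among the policies that use only target actions, with value functions $V^o$ and $Q^o$. Thus $V_{H+1}^o=0$,

$$
Q_h^o(s,a)=\mathbb E[r_h+V_{h+1}^o(s_{h+1})\mid s,a],\qquad Q_h^o(s,a)\le V_h^o(s)\quad\text{for }a\in\mathcal A_h^\dagger(s). \tag{2}
$$

Let $\mathcal H_k$ be the history up to and including $s_1^k$, and define

$$
\mathcal R_K=\sum_{k=1}^K\Big(V_1^o(s_1^k)-\mathbb E\Big[\sum_{h=1}^H r_h^k\,\Big|\,\mathcal H_k\Big]\Big).
$$

Our attacks never alter a target action. Hence $|\tau|\le|\alpha|$, and $\pi^o$ keeps its value under attack. So $\mathcal R_K$ is the agent's regret against the single policy $\pi^o$ in the attacked environment, and is at most its static or dynamic regret. A guarantee $\lambda|\alpha|\le\mathcal R_K+C$ has *price* $1/\lambda$ and *overhead* $C$.

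For a randomized Markov policy $\varphi$, write $Q_h^o(s,\varphi)=\mathbb E_{a\sim\varphi_h(\cdot|s)}Q_h^o(s,a)$.

**Assumption 1.** The attacker is given $\Delta>0$, a finite class $\Phi$ of Markov policies, and a reference policy $q$. Every $\varphi_h(\cdot|s)$ with $\varphi\in\Phi$ has a density $f_h^\varphi(s,\cdot)\le\kappa$ with respect to $q_h(\cdot|s)$. Some unknown $\varphi^*\in\Phi$ satisfies

$$
Q_h^o(s,\varphi^*)\le V_h^o(s)-\Delta\qquad\text{for all }h,s. \tag{3}
$$

Taking $h=H$ shows that $\Delta\le1$. Deterministic policies that choose among $N$ actions have $\kappa=N$. Policies that are uniform on half of the action space have $\kappa=2$, in any dimension.

**Definition 1.** A partition $S_1,\dots,S_M$ of $S$ has *distortion at most* $\varepsilon\ge0$ if, for all $h$ and all $s,s'$ in the same part,

$$
Q_h^o(s,\varphi^*)\le V_h^o(s')-\Delta+\varepsilon. \tag{4}
$$

By (3), this holds if each $V_h^o$ varies by at most $\varepsilon$ on each part. In particular, $M=1$ and $\varepsilon=H$ are always valid. A *cell* is a pair $c=(h,i)$, and we put $v(c)=\inf_{s\in S_i}V_h^o(s)$.

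## 4 Attack Strategy and Analysis

An attacker who knows $\varphi^*$ can apply it at every deviation. By (2) and (3), this gives $\Delta\,\mathbb E|\alpha|\le\mathbb E\mathcal R_K$, as for the oracle attack of [1]. We therefore call $1/\Delta$ the *white-box price*.

### 4.1 Black-box Attack

**Blocks:** Fix $m\in\{1,\dots,H\}$. BEW has two modes.

- In the *truncated* mode, an episode with a deviation has one block, from its first deviation to its end.
- In the *chained* mode, blocks start at deviations number $1,m+1,2m+1,\dots$ of the episode. Each lasts until the next block starts or the episode ends.

**Learners:** A learner holds a distribution $p$ on $\Phi$. A *root* learner serves the first block of each episode. Any later block is served by the learner of the cell in which it starts. Each cell also holds a counter $\Gamma(c)$ and a level $W(c)$, which is meant to stay below $v(c)$.

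**Parameters:** Let $\gamma\in(0,1/3]$ and $\delta\in(0,1)$. Put $J=1$ in the truncated mode and $J=3MH^2/\gamma$ in the chained mode. Set

$$
\delta'=\frac{\delta}{3J},\qquad \beta=\frac{\gamma}{6H},\qquad \eta=\frac{\beta}{\kappa^m},\qquad B=\frac{15H^2\kappa^m}{\gamma}\ln\frac{|\Phi|}{\delta'}.
$$

**Algorithm 1 (BEW).** Initially all distributions are uniform and $W=\Gamma=0$. In each episode:

1. Forward every target action unchanged.
2. When a block starts, its learner draws $\varphi\sim p$. Replace each of the first $m$ deviations of the block by a fresh sample from $\varphi_h(\cdot|s_h)$, and call these steps *sampled*. Replace any further deviation in the block by $\pi_h^\dagger(s_h)$.
3. After the episode, score every block. Suppose it occupies steps $h,\dots,h'-1$, and let $c'$ be the cell visited at step $h'$, with $W(c')=0$ if $h'=H+1$. Compute
$$
Y=\sum_{t=h}^{h'-1}\big(r_t+\Delta\,\mathbb I\{t\text{ sampled}\}\big)+W(c'),\qquad L(\varphi)=\prod_{t\text{ sampled in the block}}f_t^\varphi(s_t,\tilde a_t).
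$$
4. For each block, put $\bar L=\sum_\varphi p(\varphi)L(\varphi)$ and update its learner by
$$
p(\varphi)\propto p(\varphi)e^{-\eta\hat\ell(\varphi)},\qquad \hat\ell(\varphi)=\frac{Y}{2H}\cdot\frac{L(\varphi)}{\bar L+\beta}.
$$
5. For each block served by a cell $c$, add $Y-W(c)-\varepsilon-2\gamma$ to $\Gamma(c)$. If now $\Gamma(c)>B$, increase $W(c)$ by $\gamma$, set $\Gamma(c)=0$, and reset that learner to uniform.

The following is our main theorem. Its three supporting lemmas are in Appendices B–D, and its proof is in Appendix E.

**Theorem 1.** *Let Assumption 1 hold, and fix $m\in\{1,\dots,H\}$ and $\xi,\delta\in(0,1)$. For every agent, each statement below holds with probability at least $1-\delta$, simultaneously for all $K$.*

*(a) Truncated BEW with $\gamma=\xi\Delta/3$ satisfies*

$$
|\tau|\le|\alpha|\le\frac{H}{(1-\xi)m\Delta}\left(\mathcal R_K+\frac{90H^2\kappa^m}{\xi\Delta}\ln\frac{3|\Phi|}{\delta}\right).
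$$

*(b) Suppose the partition has distortion at most $\varepsilon$ and $\lambda:=\Delta-\frac{H-1}{H}\cdot\frac{\varepsilon}{m}>0$. Chained BEW with $\gamma=\xi\lambda/3$ satisfies*

$$
|\tau|\le|\alpha|\le\frac{1}{(1-\xi)\lambda}\left(\mathcal R_K+\frac{810MH^4\kappa^m}{\xi^2\lambda^2}\ln\frac{27MH^2|\Phi|}{\xi\lambda\delta}\right).
$$

To compare with (1), we recall the setting of [1]. Its gap is $\Delta_{min}=\min_{h,s}\big(V_h^o(s)-\min_aQ_h^o(s,a)\big)$. Its smoothness assumption implies the following two properties, where $\omega$ is the constant $L_sd_s$ of [1].

- **(S1)** A known binary tree splits $A$ into $2^D$ nodes at depth $D$. On each such node, $Q_h^o(s,\cdot)$ varies by at most $\nu_1\rho^D$, where $0<\rho<1$.
- **(S2)** On each of $M$ known parts of $S$, $Q_h^o(\cdot,a)$ varies by at most $\omega$.

**Corollary 1.** *Assume (S1) and (S2), and let $0<g\le\Delta_{min}-\omega$ be known. Fix $\xi\in(0,1/2]$, and let $N=2^D$ for the least $D\ge0$ with $\nu_1\rho^D\le\xi g$. A version of chained BEW satisfies, with probability at least $1-\delta$ and for all $K$,*

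$$
|\tau|\le|\alpha|\le\frac{\mathcal R_K}{(1-\xi)^2g}+O\!\left(\frac{MH^4N}{\xi^2g^3}\ln\frac{MHN}{\xi g\delta}\right).
$$

*As under LCBT, the agent faces an MDP in each episode. The attack uses $O(N)$ arithmetic operations per deviation and $O(MHN)$ memory.*

The proof is in Appendix F.

**Remark 1.** With $g=\Delta_{min}-\omega$, the choice $\xi=1/4$ already gives a smaller price than (1). If no valid $g$ is known, the bound still holds with D-Regret in place of $\mathcal R_K$, at the expense of a factor $O(\ln^2(2/g))$; see Appendix F.

**Remark 2.** Part (a) does not involve the size of the state space. Suppose a known set of $N$ actions contains, for each $(h,s)$, an action with $Q_h^o(s,a)\le V_h^o(s)-2\Delta$. Suppose also that some member of a known finite class $\mathcal F$ is uniformly within $\Delta/2$ of $Q^o$. Let $\Phi$ consist of the policies that minimize a member of $\mathcal F$ over the $N$ actions. Then (3) holds, and $m=1$, $\xi=1/2$ give

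$$
|\tau|\le\frac{2H\mathcal R_K}{\Delta}+\frac{360H^3N}{\Delta^2}\ln\frac{3|\mathcal F|}{\delta}.
$$

For example, if each $Q_h^o$ is linear in a known $d$-dimensional feature vector of norm at most $1$, with weights of norm at most $H$, a net gives $\ln|\mathcal F|\le dH\ln(1+4H/\Delta)$. No further condition on the transitions is needed.

### 4.2 Limits of Black-box Attacks

Define

$$
\lambda_m=\max\Big\{\frac{m\Delta}{H},\ \Delta-\frac{H-1}{H}\cdot\frac{\varepsilon}{m}\Big\},\qquad
\bar\lambda_m=\max\Big\{\frac{m\Delta}{H},\ \Delta-\frac{H-m}{H}\cdot\frac{\varepsilon}{m}\Big\}.
$$

Theorem 1 attains every price above $1/\lambda_m$ with overhead of order $\kappa^m\ln|\Phi|$. The next theorem shows that a price below $1/\bar\lambda_m$ needs one more power of $\kappa$. The two thresholds coincide when $m=1$ or $\varepsilon\ge m\Delta$. Otherwise $\bar\lambda_m-\lambda_m\le\varepsilon/H\le\lambda_m$.

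Both lower bounds below cover all attackers, including those that alter target actions. Both remain true with dynamic regret in place of $\mathcal R_K$.

**Theorem 2.** *Let $\kappa\ge2$, $n\ge1$ and $1\le m<H$ be integers, and let $0<\Delta\le1/(m+1)$ and $\varepsilon\ge0$. There is a finite family of MDPs satisfying Assumption 1 with a common class of size $|\Phi|=\kappa^{nH}$, and satisfying (4) with $M=1$, for which the following holds.*

*Let $x\ge8\Delta H\kappa^{-(m+1)}$. Suppose an attacker achieves $(\bar\lambda_m+x)|\alpha|\le\mathcal R_K+C$ with probability greater than $1/2$, for each MDP in the family, each agent and each $K$. Then*

$$
C\ge\frac{x^2}{32\Delta H}\cdot\frac{\kappa^{m+1}\ln|\Phi|}{\ln\kappa}.
$$

The proof is in Appendix G.

**Remark 3.** Take $\Delta\le1/H$ and no informative partition, so $\varepsilon=H$. Let $1<c<H$, with $H/c$ not an integer. By Theorems 1(a) and 2, the worst-case overhead needed for $c$ times the white-box price is

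$$
\kappa^{\lceil H/c\rceil}\ln|\Phi|
$$

for large $\kappa$, up to $\ln\kappa$ and factors independent of $\kappa$ and $\Phi$. Even for $\kappa=2$ and $\Delta=1/H$, taking $m=\lfloor H/4\rfloor$ and $x=\Delta/4$ in Theorem 2 shows that twice the white-box price needs overhead $2^{\Omega(H)}$.

**Theorem 3.** *Let $0<\Delta\le1$ and $0\le\omega\le\Delta$, and let $\kappa+1\ge2$ be a power of two. For every attacker and every $K$, there are an agent and an MDP with the following properties. The MDP has $H=M=1$ and $\Delta_{min}=\Delta$, and satisfies (S1) and (S2) with $\nu_1=\kappa+1$ and $\rho=1/2$. With probability at least $1/2$,*

$$
|\alpha|=K\qquad\text{and}\qquad\mathcal R_K\le(\Delta-\omega+2/\kappa)K+2.
$$

The proof is in Appendix H.

**Remark 4.** Consider guarantees whose price depends only on $\Delta_{min}$ and $\omega$, and whose overhead is $o(K)$ for fixed problem parameters, as in (1). Letting $K$ and then $\kappa$ grow shows that the price is at least $1/(\Delta_{min}-\omega)$, and that no such guarantee exists at $\omega=\Delta_{min}$. Corollary 1 is optimal in both respects.

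## 5 Conclusion

Black-box action manipulation needs neither smoothness nor a state partition. What a partition provides is a lower price. Without one, each reduction of the price from $H/(m\Delta)$ to $H/((m+1)\Delta)$ multiplies the necessary overhead by the effective number of actions. In the setting of [1], the optimal price is $1/(\Delta_{min}-\omega)$. The exact threshold for $m>1$ and $0<\varepsilon<m\Delta$ remains open, as do the best powers of $H$ and $1/\Delta$ in the overhead.

## Appendix A: Limitations and Broader Impacts

**Limitations:** As in [1, 2], regret is measured in the attacked environment. In Theorem 1, though not in Corollary 1, that environment depends on the history within an episode. The running time in Theorem 1 is linear in $|\Phi|$. The additive term in Corollary 1 has one more power of $H$ and of the inverse gap than (1), so it need not be smaller for small $K$. The lower bounds concern guarantees on the loss that use nothing about the agent except its regret; a particular learner may be cheaper to attack. We report no experiments.

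**Broader Impacts:** Remark 2 shows that a high-dimensional state space is not by itself a defense. This argues for verifying executed actions during training.

## Appendix B: Proof of Lemma 1

For a block, let $\mathbb E^*$ denote expectation given the history through the deviation that opens it, computed as if its learner drew $\varphi^*$. The table $W$ does not change until all blocks of the episode have been scored.

**Lemma 1.** *If $W\le v$ on all cells, a block starting at step $h$ in state $s$ satisfies $\mathbb E^*Y\le Q_h^o(s,\varphi^*)+\Delta$.*

**Proof:** Let $h'\ge h+1$ be the first step after the block. For $h\le t\le h'$, put

$$
X_t=\sum_{j=h}^{t-1}\big(r_j+\Delta\,\mathbb I\{j\text{ sampled}\}\big)+V_t^o(s_t).
$$

Use the filtration that at time $t$ contains the history through the proposal $a_t$. Then $h'$ is a bounded stopping time, and it is known at time $t$ whether step $t$ is sampled.

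At a sampled step, the conditional mean of $X_{t+1}-X_t$ is $Q_t^o(s_t,\varphi^*)+\Delta-V_t^o(s_t)$, which is nonpositive by (3). At any other step a target action is executed, so the conditional mean is nonpositive by (2). Step $h$ is sampled, so optional stopping gives

$$
\mathbb E^*X_{h'}\le\mathbb E^*X_{h+1}=Q_h^o(s,\varphi^*)+\Delta.
$$

Finally, $W\le v$ implies $Y\le X_{h'}$. ∎

## Appendix C: Proof of Lemma 2

A *run* is a maximal sequence of blocks served by one learner without a reset. The root has a single run.

**Lemma 2.** *Always $0\le Y\le2H$, and there are at most $J$ runs. With probability at least $1-2\delta/3$, for every run and every $n$, its first $n$ blocks satisfy*

$$
\sum_{j=1}^n\big(Y_j-\mathbb E_j^*Y_j\big)\le\gamma n+B. \tag{5}
$$

**Proof:** *Range and number of runs.* We show by induction that $W(c)\le2(H-h+1)$ for cells at step $h$. Given this, and since $\Delta\le1$, a block starting at step $h$ has $0\le Y\le2(H-h+1)$. A level is raised only after a positive increment of its counter, which means $W(c)+2\gamma<Y$. The new level is therefore at most $2(H-h+1)-\gamma$, completing the induction.

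Label each run of a cell by that cell and its level. Each cell has at most $2H/\gamma$ possible levels. Including the root, the chained mode thus has at most $2MH^2/\gamma+1\le J$ possible labels. The truncated mode has one.

*Change of measure.* Fix a label. Let $\mathbb E_j$ be expectation given the history through the opening deviation of the $j$-th block of that run. Let $\mathbb E_j^q$ be the same expectation when the sampled actions come from $q$.

Given the observed history, the agent and the environment follow the same conditional laws whichever policy was drawn. So the record of the block under $\varphi$, including the state and proposal that end it, has density $L_j(\varphi)\le\kappa^m$ with respect to its law under $q$. Its actual law has density $\bar L_j$. Put $\ell_j=Y_j/(2H)$ and $U_j=\beta/(\bar L_j+\beta)$, both in $[0,1]$. Since $p_j(\varphi^*)>0$,

$$
\mathbb E_jU_j=\mathbb E_j^q[\bar L_jU_j]\le\beta,\qquad
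\mathbb E_j\big[\ell_jL_j(\varphi^*)/\bar L_j\big]=\mathbb E_j^*\ell_j. \tag{6}
$$

*Exponential weights.* Telescoping the logarithm of the total weight, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives

$$
\sum_{j\le n}\langle p_j,\hat\ell_j\rangle\le\sum_{j\le n}\hat\ell_j(\varphi^*)+\frac{\ln|\Phi|}{\eta}+\frac\eta2\sum_{j\le n}\langle p_j,\hat\ell_j^2\rangle.
$$

Here $\langle p_j,\hat\ell_j\rangle=\ell_j(1-U_j)\ge\ell_j-U_j$, and $\eta\langle p_j,\hat\ell_j^2\rangle\le\eta\kappa^m\bar L_j/(\bar L_j+\beta)^2\le U_j$. Therefore

$$
\sum_{j\le n}\ell_j\le\sum_{j\le n}\hat\ell_j(\varphi^*)+\frac{\ln|\Phi|}{\eta}+\frac32\sum_{j\le n}U_j. \tag{7}
$$

*Concentration.* Let $y_j=\eta\ell_jL_j(\varphi^*)/\bar L_j$. Since $\eta\ell_jL_j(\varphi^*)\le\beta$, we have

$$
\eta\hat\ell_j(\varphi^*)\le\frac{y_j}{1+y_j}\le\ln(1+y_j).
$$

By (6), $\mathbb E_je^{\eta\hat\ell_j(\varphi^*)}\le e^{\eta\mathbb E_j^*\ell_j}$. Likewise, $e^{U_j}\le1+2U_j$ gives $\mathbb E_je^{U_j}\le e^{2\beta}$.

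Ville's inequality states that a nonnegative supermartingale starting at $1$ ever exceeds $1/\delta'$ with probability at most $\delta'$. Apply it to the two resulting product supermartingales, stopped if the run ends. With probability at least $1-2\delta'$, for all $n$,

$$
\sum_{j\le n}\hat\ell_j(\varphi^*)\le\sum_{j\le n}\mathbb E_j^*\ell_j+\frac{\ln(1/\delta')}{\eta},\qquad
\sum_{j\le n}U_j\le2\beta n+\ln\frac1{\delta'}.
$$

Substitute into (7) and multiply by $2H$. The left side of (5) is then at most

$$
6H\beta n+\frac{2H}{\eta}\ln\frac{|\Phi|}{\delta'}+3H\ln\frac1{\delta'}\le\gamma n+B.
$$

A union bound over the labels finishes the proof. ∎

## Appendix D: Proof of Lemma 3

Let $\sigma$ be the step of the first deviation in episode $k$, with $\sigma=H+1$ if there is none. Put $Z_k=V_\sigma^o(s_\sigma^k)-\sum_{h\ge\sigma}r_h^k$. Let $K'$ count the episodes among the first $K$ that contain a deviation.

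**Lemma 3.** *With probability at least $1-\delta'$, for all $K$,*

$$
\sum_{k\le K}Z_k\le\mathcal R_K+\gamma K'+\frac{H^2}{\gamma}\ln\frac1{\delta'}.
$$

**Proof:** Only target actions are executed before $\sigma$. By (2) and optional stopping,

$$
\mathbb E\Big[\sum_{h<\sigma}r_h^k+V_\sigma^o(s_\sigma^k)\,\Big|\,\mathcal H_k\Big]\le V_1^o(s_1^k).
$$

Hence $\sum_{k\le K}\mathbb E[Z_k\mid\mathcal H_k]\le\mathcal R_K$.

Let $\zeta=\gamma/H^2$, so that $|\zeta Z_k|\le1/3$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$, the process

$$
\exp\sum_{k\le K}\big(\zeta Z_k-\zeta^2Z_k^2-\zeta\,\mathbb E[Z_k\mid\mathcal H_k]\big)
$$

is a supermartingale. Also $Z_k=0$ in an episode without deviations, so $\sum_{k\le K}Z_k^2\le H^2K'$. Ville's inequality gives the claim. ∎

## Appendix E: Proof of Theorem 1

Work on the events of Lemmas 2 and 3, which hold together with probability at least $1-\delta$. Let $n_k$ be the number of deviations in episode $k$. We will use

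$$
2H+\frac{H^2}{\gamma}\ln\frac1{\delta'}\le B. \tag{8}
$$

**Step 1: $W\le v$ at all times.** This holds initially, and $W$ never changes in the truncated mode. In the chained mode, suppose it has held in all episodes so far. By Lemma 1 and (4), every block served so far by a cell $c$ has $\mathbb E^*Y\le v(c)+\varepsilon$. If $W(c)$ is now raised after a run of $n$ blocks, then (5) gives

$$
B<\sum_{j\le n}\big(Y_j-W(c)-\varepsilon-2\gamma\big)\le n\big(v(c)-W(c)-\gamma\big)+B.
$$

Thus $W(c)+\gamma<v(c)$, and the invariant persists.

**Step 2: sums over blocks.** By Step 1, Lemma 1 and (3), a root block starting at $(h,s)$ has $\mathbb E^*Y\le V_h^o(s)$. Over the first $K$ episodes, (5) gives

$$
\sum_{\text{root blocks}}\big(Y-V_h^o(s)\big)\le\gamma K'+B. \tag{9}
$$

A counter never exceeds $B+2H$. Hence, for each run of a cell $c$, summing over its blocks in the first $K$ episodes gives

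$$
\sum\big(Y-W(c)-\varepsilon-2\gamma\big)\le B+2H. \tag{10}
$$

**Step 3: part (a).** The block of episode $k$ has $Y-V_\sigma^o(s_\sigma^k)=\Delta\min(n_k,m)-Z_k$. Moreover $K'\le\sum_k\min(n_k,m)$. Combining (8), (9) and Lemma 3,

$$
(\Delta-2\gamma)\sum_{k\le K}\min(n_k,m)\le\mathcal R_K+2B.
$$

Since $n_k\le H$, we have $\min(n_k,m)\ge mn_k/H$. Substituting $\gamma=\xi\Delta/3$ proves (a).

**Step 4: part (b).** An episode with $n_k\ge1$ has $b_k=\lceil n_k/m\rceil$ blocks. Denote their scores by $Y_1,\dots,Y_{b_k}$ and their starting cells by $c_1,\dots,c_{b_k}$. Every deviation is sampled and the levels telescope, so

$$
\Delta n_k-Z_k=\big(Y_1-V_\sigma^o(s_\sigma^k)\big)+\sum_{j=2}^{b_k}\big(Y_j-W(c_j)\big). \tag{11}
$$

Sum over episodes, and apply (9) and (10) to the at most $J$ runs:

$$
\Delta|\alpha|-\sum_{k\le K}Z_k\le\sum_{k\le K:\,n_k\ge1}\big((b_k-1)\varepsilon+2\gamma b_k\big)+J(B+2H). \tag{12}
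$$

Now $b_k\le n_k$ and $b_k-1\le(n_k-1)/m\le\frac{H-1}{Hm}n_k$. Using Lemma 3, $K'\le|\alpha|$ and (8), we obtain

$$
(\lambda-3\gamma)|\alpha|\le\mathcal R_K+2JB.
$$

Substituting $\gamma=\xi\lambda/3$ proves (b). ∎

## Appendix F: Proof of Corollary 1

Let $A_0$ contain one action from each node of depth $D$. For a cell $c=(h,i)$, let $a_c$ minimize $\sup_{s\in S_i}Q_h^o(s,a)$ over $a\in A_0$. Take $s,s'\in S_i$, and let $a'\in A_0$ lie in the same node as a minimizer of $Q_h^o(s',\cdot)$. By (S2) and (S1),

$$
Q_h^o(s,a_c)\le Q_h^o(s',a')+\omega\le V_h^o(s')-\Delta_{min}+\xi g+\omega.
$$

With $\Delta=(1-\xi)g$, taking the infimum over $s'$ gives

$$
Q_h^o(s,a_c)+\Delta\le v(c)\qquad\text{for all }s\in S_i. \tag{13}
$$

Run chained BEW with this $\Delta$, with $m=1$, $\varepsilon=0$ and $\gamma=\xi\Delta/3$. Take $\Phi$ to be the $N$ constant policies and $q$ uniform on $A_0$, so that $\kappa=N$. Make one change: the first block of an episode is also served by its cell, so the root is unused.

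For the runs of cell $c$, use the constant policy $a_c$ in place of $\varphi^*$. Lemma 2 uses no property of $\varphi^*$, and Lemma 3 is unchanged. Lemma 1 needs (3) only at sampled steps after the first, and there are none. Thus Lemma 1 and (13) give $\mathbb E^*Y\le v(c)$ whenever $W\le v$. Step 1 and (10) follow as before.

In (11), the first term is at most $Y_1-W(c_1)$, because $W\le v$. So (10) alone yields (12) with $\varepsilon=0$. The bound of Theorem 1(b) therefore holds with $\lambda=(1-\xi)g$ and $\kappa=|\Phi|=N$, which is the stated bound.

Within an episode, each replacement is drawn independently from a distribution that depends only on the current cell. The attacked environment is therefore an MDP. There are $MH$ learners with $N$ weights each, and one learner is updated per deviation. ∎

**Unknown gap.** For $i\ge1$, keep a separate copy of this attack with parameter $2^{-i}$ in place of $g$. Let $d_i$ count the deviations that copy $i$ has handled. Give each episode to a copy that minimizes $i(i+1)(d_i+H)$. Let $j\ge1$ be least with $2^{-j}\le\Delta_{min}-\omega$.

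If copy $i$ has been used, comparing it with copy $j$ at its last use gives $i(i+1)d_i\le j(j+1)(d_j+H)$. Since $\sum_i1/(i(i+1))=1$, it follows that

$$
|\alpha|\le j(j+1)(d_j+H).
$$

Corollary 1, applied to the episodes of copy $j$, bounds $d_j$. Each episode's dynamic regret is nonnegative and at least its regret against $\pi^o$, so the regret in that bound is at most $\text{D-Regret}(K)$. Finally $2^{-j}\ge(\Delta_{min}-\omega)/2$, which proves the claim in Remark 1.

## Appendix G: Proof of Theorem 2

Put $u=\min(\varepsilon/m,\Delta)$, so that $\bar\lambda_m=\Delta-u+mu/H$.

**Construction:** Let $A=[0,\kappa+1]$, with target set $[0,1]$. An action in $(j,j+1]$ has *label* $j$, for $j=1,\dots,\kappa$. Each episode begins with an independent uniform index $i\in\{1,\dots,n\}$. The state at step $h$ is $(i,\tilde a_1,\dots,\tilde a_{h-1})$.

Each index $i$ has two secrets. The first is a word $\theta^i\in\{1,\dots,\kappa\}^H$. The second is an interval $\Lambda^i$ from a fixed partition of $[0,1]$ into $\kappa^{m+1}$ intervals. A non-target action at step $h$ is *correct* if its label is $\theta_h^i$.

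A counter $z\in\{0,\dots,m\}$, which is a function of the state and the secrets, starts each episode at $0$. Rewards and counter updates are as follows.

| Executed action | Reward | New counter |
|---|---|---|
| target | $\Delta$ | $z$ |
| non-target, incorrect | $u$ | $0$ |
| correct, with $z<m$ | $u$ | $z+1$ |
| correct, with $z=m$ | $0$ | $m$ |

At step $H$, an action in $\Lambda^i$ earns an additional $u(m-z)$. All rewards lie in $[0,(m+1)\Delta]\subseteq[0,1]$.

Let $\Phi$ contain all maps from pairs $(i,h)$ to the actions $\{2,\dots,\kappa+1\}$, and let $q$ be uniform on these actions. Then $|\Phi|=\kappa^{nH}$ and all densities are at most $\kappa$.

**The assumptions hold:** Target actions preserve the counter, so for $h\le H$,

$$
V_h^o(s)=(H-h+1)\Delta+u(m-z).
$$

For $h<H$, the table shows that a correct action has $Q_h^o=V_h^o-\Delta$. For $h=H$, its reward is $u\,\mathbb I\{z<m\}\le u(m-z)=V_H^o-\Delta$. So the member of $\Phi$ that is always correct satisfies (3). Each $V_h^o$ varies by at most $mu\le\varepsilon$, which gives (4) with $M=1$.

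No action sequence earns more than $V_1^o=H\Delta+mu$. Hence the dynamic regret is at most $\mathcal R_K$, whatever the attacker does.

**The secrets are rarely revealed:** Let the agent always propose the action $2$, so that $|\alpha|=T:=KH$. Draw all secrets independently and uniformly. Call an episode with index $i$ a *hit* if either of the following occurs:

- the list of its executed non-target actions contains $m+1$ consecutive correct entries;
- its last executed action lies in $\Lambda^i$.

A fixed action sequence is a hit with probability at most $(H-m+1)\kappa^{-(m+1)}\le H\kappa^{-(m+1)}$. Until a hit occurs, an episode pays the *default* rewards, namely $\Delta$ for a target action and $u$ for any other.

Fix $i$. Consider an auxiliary interaction, driven by the same randomness, in which episodes with index $i$ always pay default rewards. Its actions are independent of $(\theta^i,\Lambda^i)$. The two interactions execute identical actions up to and including the one that completes the first hit with index $i$. So, given the sequence of indices, the probability of a hit with index $i$ within the first $k$ episodes is at most $H\kappa^{-(m+1)}$ times the number of those episodes that have index $i$.

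Among the first $k$ episodes, the expected number that share the index of episode $k$ is $1+(k-1)/n$. For $K\ge n$ and $k\le K$, we conclude that

$$
\mathbb P(\text{episode }k\text{ is a hit})\le\frac{2T}{n\kappa^{m+1}}. \tag{14}
$$

**The regret is small:** An episode that is not a hit earns at least $Hu$. For fixed secrets, therefore,

$$
\mathcal R_K\le\bar\lambda_mT+HuX,\qquad X=\sum_{k\le K}\mathbb P(\text{episode }k\text{ is a hit}\mid\mathcal H_k).
$$

By (14), some choice of secrets has $\mathbb EX\le2KT/(n\kappa^{m+1})$. For this choice, Markov's inequality and $u\le\Delta$ show that, with probability at least $1/2$,

$$
\mathcal R_K\le T\Big(\bar\lambda_m+\frac{4\Delta T}{n\kappa^{m+1}}\Big). \tag{15}
$$

Let $T_0=xn\kappa^{m+1}/(8\Delta)$, which is at least $nH$, and take $K=\lfloor T_0/H\rfloor$. Then $K\ge n$ and $T_0/2\le T\le T_0$, so the right side of (15) is at most $T(\bar\lambda_m+x/2)$. The attacker's guarantee holds with probability greater than $1/2$, so on some outcome it holds together with (15). Thus

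$$
C\ge\frac{xT}{2}\ge\frac{x^2n\kappa^{m+1}}{32\Delta}.
$$

Substituting $n=\ln|\Phi|/(H\ln\kappa)$ completes the proof. ∎

## Appendix H: Proof of Theorem 3

Use the actions, labels and agent of Appendix G, with $H=1$. States are independent and uniform on $[0,1]$. Split the state space into $K^2$ equal intervals, and give each an independent uniform secret label in $\{1,\dots,\kappa\}$. A target action pays $\Delta$. An action carrying the secret label of the current interval pays $0$, and we call this a hit. Every other action pays $\omega$.

Then $V_1^o=\Delta=\Delta_{min}$, and (S2) holds with $M=1$. Let the tree halve the action interval repeatedly, assigning each dividing point to the left child. Rewards are constant on nodes of depth at least $\log_2(\kappa+1)$, so (S1) holds with $\nu_1=\kappa+1$ and $\rho=1/2$. No action pays more than $\Delta$, so the dynamic regret is again at most $\mathcal R_K$.

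Episode $k$ falls in a previously visited interval with probability at most $1/K$. In a new interval, a hit has probability at most $1/\kappa$. With $X$ defined as in Appendix G, some choice of labels therefore has $\mathbb EX\le K/\kappa+1$.

An episode without a hit earns at least $\omega$, so $\mathcal R_K\le(\Delta-\omega)K+\omega X$. By Markov's inequality, $X\le2K/\kappa+2$ with probability at least $1/2$. Since $\omega\le1$ and $|\alpha|=K$, the theorem follows. ∎
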